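# *Typical* Error in Matrix Completion: An Exact Formula for Arbitrary Spectra and Missing Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact asymptotic error of nuclear norm ($\ell_1^*$) completion for a matrix with a missing block, independent Haar singular bases, and an *arbitrary* spectrum. When $o(n)$ columns each lose a fixed fraction of their entries, the root mean squared error (**RMSE**) is given by the saddle point of an explicit function of two real variables. No low rankness, spectral gap, or moment condition is needed. The formula holds on both sides of the phase transition, allows staggered adoption, and can be evaluated from the observed data. For a block, every weighted average of the errors is asymptotically Gaussian. When both sides of the block grow linearly and the spectrum is bounded, the limiting error is given by the unique solution of a convex program in free probability, which we compute by a recursion with an explicit rate. For small blocks, both descriptions reduce to the harmonic mean of the sums of pairs of singular values.

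## 1. Introduction

Matrix completion (MC) has become a standard way to impute counterfactuals in panel data [4]. Once a unit is treated, its untreated outcomes are no longer seen, so the missing entries form a block or a staircase. Often only a few units are treated, but for a substantial part of the sample, as in the California tobacco study [5]. Such panels are rarely of low rank: a few dominant factors tend to be followed by a long tail of smaller ones [1, 6].

Capponi and Stojnic [1] asked for a *precise* characterization of the $\ell_1^*$ error on such data. They obtained a closed formula for equal left and right singular bases, a flat tail, and dominant singular values far above that tail. They regard independent bases as the more realistic model. For that model, for non-flat tails, and for finite gaps, they report the size of the error only through simulations.

***Main challenges:*** (***i***) With equal bases and a flat tail, the residual problem diagonalizes. With independent bases, the optimal dual certificate depends nonlinearly on the whole matrix. (***ii***) The mask is deterministic and the objective is not smooth. (***iii***) Knowing the optimal value does not by itself locate the optimizer, especially when some singular values are unbounded.

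***Main contributions:*** (***i***) For $o(n)$ treated units, we obtain the exact **RMSE** for every limiting spectrum and every fraction of missing periods (Theorem 3.4). This is the main result. (***ii***) We identify the limit law of the error and estimate its variance from the control units (Corollary 1). (***iii***) For a block with two linear sides, we prove that the error has a deterministic limit and characterize it (Theorem 3.5). This limit is computable to any accuracy, but we do not reduce it to scalar equations. (***iv***) We derive elementary expressions for the two-level spectrum of [1] and for small blocks (Corollaries 2 and 3).

### 1.1. Related prior work

Three lines of work are relevant.

(***i***) For randomly sampled entries, exact recovery goes back to [7], and order-optimal sample sizes were obtained recently [8, 9]. Error bounds under noise appear in [10, 11]. These results hold up to constant factors. Precise thresholds and errors are known mainly for Gaussian measurements [16, 17, 18].

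(***ii***) For block and staggered patterns, error rates and inference are developed in [4, 12, 13, 14] under low rank signal plus noise models. The limit theorems of [12, 13] need factors that separate from the noise. The conformal method of [15] gives valid tests under exchangeability, without determining the size of the error.

(***iii***) The closest works are [1], described above, and [2, 3]. The latter two locate the exact recovery threshold for ideally low rank matrices, with equal and with independent bases respectively.

***Key highlights:*** We evaluate the error itself, and the singular values need not split into a signal and a tail. The proof constructs a nearly optimal certificate as the polar factor of an explicit enlarged matrix.

Several ingredients have precedents. For one column, the Gaussian min-max method [17, 18] suggests the form of the scalar problem, although our proof does not use that method. The centered iteration in Appendix C is the linear case of orthogonal approximate message passing [19]. Theorem 3.1 is a quantitative matrix relative of the pseudo-uniform convexity of $H^1$ [20]. The recursion in Section 3.3 is a clipped Soft-Impute [21].

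## 2. Preliminaries of mathematical models

Let $X=X_{sol}\in\mathbb R^{n\times p}$. Rows are periods and columns are units, which transposes the convention of [1]. We write $\ell_1^*$ for the nuclear norm, $\|\cdot\|$ for the operator norm, $|Y|=(Y^TY)^{1/2}$, and $\langle Y,Z\rangle=\operatorname{tr}Y^TZ$. Given a zero-one mask $M$, call $Y$ *feasible* if $M\circ Y=M\circ X$, and set

$$
\hat X=\arg\min\{\ell_1^*(Y): Y\text{ feasible}\},\qquad \hat W=\hat X-X. \tag{1}
$$

### 2.1. Choice of $X_{sol}$

Our statistical model is

$$
X=U\Sigma V^T,\qquad U\in O(n),\ V\in O(p)\text{ independent and Haar distributed}. \tag{2}
$$

Here $\Sigma$ is deterministic and $p/n$ has a finite positive limit. We assume that the empirical eigenvalue distributions of $|X|$ and $|X^T|$ converge weakly to probability measures $\mu$ and $\nu$ on $[0,\infty)$, with $\mu\ne\delta_0$. For square matrices $\mu=\nu$.

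In particular, $o(n)$ singular values may grow at any rate. Conditioning covers an independent random $\Sigma$ whose spectrum converges in probability. This includes models with Gaussian factors, loadings, and noise, with $o(n)$ factors of arbitrary strengths.

The spectrum enters through

$$
T_t(s)=\frac{t^2}{t^2+s^2},\qquad A(t)=\int T_t\,d\mu,\qquad B(t)=\int T_t\,d\nu,\qquad t>0. \tag{3}
$$

The functions $A$ and $B$ increase strictly to $1$, starting from $\mu\{0\}$ and $\nu\{0\}$.

### 2.2. Choice of $M$

The last $m$ columns are treated. They form a fixed number $R$ of cohorts of sizes $m_i$, and cohort $i$ is missing its last $d_i$ entries, where $d_i/n\to\alpha_i\in(0,1)$. The case $R=1$ is a block, and then we drop the index. In the notation of [1], $\alpha=1-\eta$.

Let $P_i$ project onto the last $d_i$ coordinates of $\mathbb R^n$, and let $P$ be the largest $P_i$. Let the columns of $E_i\in\mathbb R^{p\times m_i}$ be the coordinate vectors of cohort $i$. Put $E=[E_1,\dots,E_R]$, $Q_i=E_iE_i^T$, and $Q=EE^T$. The feasible set is $X+\mathcal W$, where $\mathcal W=\{W:W=\sum_iP_iWQ_i\}$.

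## 3. Mathematical analysis

We begin with a deterministic result that turns near-optimality into proximity to $\hat X$.

**Theorem 3.1** (Algebraic localization of $\hat X$). *Let $X$ be any matrix, let $Y$ be feasible, and put $\delta=\ell_1^*(Y)-\ell_1^*(\hat X)$.*

*(a) The minimizer in (1) is unique, and*

$$
\|Y-\hat X\|_F^2\le 12\,\|Y\|\,\delta. \tag{4}
$$

*If $R=1$, then $\|\hat X\|\le2\|X\|$.*

*(b) For each $\theta\in(0,1)$ there are $\kappa,C>0$, depending only on $\theta$ and $R$, with the following property. Let $L>0$, and let $\Pi_0',\Pi_0$ be the spectral projectors of $|X^T|,|X|$ on $[0,L]$. If $\|(I-\Pi_0')P\|\le\theta$ and $\|(I-\Pi_0)Q\|\le\kappa$, then*

$$
\|\hat W\|\le CL,\qquad \|Y-\hat X\|_F^2\le C\,(L+\|Y-X\|)\,\delta. \tag{5}
$$

*Proof.* See Appendix A. ∎

### 3.1. The scalar problem and its phase transition

For $\alpha\in(0,1)$, $\lambda\ge0$, and $c\in[0,1]$, define

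$$
\boxed{\;G(\lambda,c)=\frac1\pi\int_0^\infty\log\Big(1+\frac{\lambda^2}{t^2}\,A(t)\Big(1-c+\frac c\alpha B(t)\Big)\Big)\,dt-\lambda .\;} \tag{6}
$$

Let $(\lambda_*,c_*)$ solve $\min_{\lambda\ge0}\max_{0\le c\le1}G(\lambda,c)$, and set

$$
\boxed{\;\xi^2(\alpha)=\frac{1-\alpha}{\alpha}\,c_*\lambda_*^2 .\;} \tag{7}
$$

When $\lambda_*>0$, we drop the stars and use the notation

$$
\rho=\lambda^2(1-c),\qquad v=\frac{\lambda^2c}{\alpha},\qquad \Delta(t)=\frac{t^2}{A(t)}+\rho+vB(t), \tag{8}
$$

$$
I_0=\frac{2\lambda}{\pi}\int_0^\infty\frac{dt}{\Delta(t)},\qquad I_1=\frac{2\lambda}{\pi\alpha}\int_0^\infty\frac{B(t)\,dt}{\Delta(t)}, \tag{9}
$$

$$
f(s)=\frac{2\lambda}{\pi}\int_0^\infty\frac{T_t(s)\,dt}{\Delta(t)},\qquad g_K(s)=\frac{2\lambda}{\pi}\int_{1/K}^K\frac{T_t(s)\,dt}{A(t)\Delta(t)}. \tag{10}
$$

Thus $\lambda^2=\rho+\alpha v$ and $\xi^2=(1-\alpha)v$.

**Lemma 3.2.** *Put $\alpha_0=\mu\{0\}\,\nu\{0\}$.*

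*(a) The minimizer $\lambda_*$ exists and is unique. It vanishes if and only if $\alpha\le\alpha_0$. If $\alpha>\alpha_0$, then $c_*$ is unique and positive. The number $\xi$ is continuous in $(\alpha,\mu,\nu)$ under weak convergence.*

*(b) If $\alpha>\alpha_0$, then*

$$
I_1=1,\qquad I_0\le1,\qquad \rho\,(1-I_0)=0. \tag{11}
$$

*(c) If $\alpha>\alpha_0$, then $0<f\le1$, $\int f\,d\nu=\alpha$, and $\chi:=\alpha-\int f^2d\nu>0$. Moreover,*

$$
a_K:=\int s^2g_K(s)^2\,d\mu(s)\ \uparrow\ v\chi\qquad\text{as }K\to\infty. \tag{12}
$$

*Proof.* See Appendix B. ∎

### 3.2. Operating in the regime of few treated units

In this subsection we assume (2) and $m=o(n)$. Put $H=|X^T|$ and $x_i=XE_i$, and abbreviate $T_t(H)$ to $T_t$.

The construction depends on an integer $K\ge2$. We write $\simeq$ when the operator norm of the difference tends to zero in probability as $n\to\infty$ with $K$ fixed. We write $o(1)$ for a number or matrix whose norm is, with probability tending to one, bounded by a deterministic quantity that vanishes as $K\to\infty$.

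**Lemma 3.3.** *Suppose that all $\alpha_i>\alpha_0$. For each cohort $i$, evaluate (8)–(10) at $\alpha_i$. There are matrices $\zeta_i\in\mathbb R^{n\times m_i}$, depending on $K$, and numbers $v_K\uparrow v$ such that, for every $t>0$,*

$$
\begin{gathered}
x_i^TT_tx_i\simeq t^2(1-A(t))I,\qquad x_i^TT_t\zeta_i\simeq0,\qquad \zeta_i^TT_t\zeta_i\simeq v_KB(t)I,\\
\zeta_i^T\zeta_i\simeq v_KI,\qquad (P_i\zeta_i)^T(P_i\zeta_i)\simeq(1-\alpha_i)v_KI .
\end{gathered} \tag{13}
$$

*The corresponding products between different cohorts are $\simeq0$. Furthermore,*

$$
(I-P_i)\zeta_i=g_K(H)x_i+f(H)\zeta_i+o(1). \tag{14}
$$

*Proof.* See Appendix C. ∎

**Theorem 3.4** (Exact **RMSE** for an arbitrary spectrum). *Assume the model of Section 2 with $1\le m=o(n)$. Then, in probability,*

$$
\frac1m\Big\|\hat W^T\hat W-\sum_i\xi^2(\alpha_i)Q_i\Big\|_F^2\to0,\qquad\text{and hence}\qquad
\boxed{\;\frac{\|\hat X-X_{sol}\|_F^2}{m}-\sum_i\frac{m_i}{m}\,\xi^2(\alpha_i)\to0 .\;} \tag{15}
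$$

*Proof.* **1) Stability.** Put $\bar\alpha=\max(\alpha_1,\dots,\alpha_R,(1+\alpha_0)/2)$ and fix $\theta\in(\sqrt{\bar\alpha},1)$. If $k$ singular values exceed $L$, then $\limsup k/n\le\nu([L,\infty))$. Apply fact (F1) of Appendix C to the corresponding singular vectors. Up to terms that vanish in probability,

$$
\|(I-\Pi_0')P\|^2\le\bar\alpha+C_1\sqrt{k/n},\qquad \|(I-\Pi_0)Q\|^2\le C_1\sqrt{k/p}.
$$

So for a sufficiently large fixed $L$, (5) holds with probability tending to one. The same constants work if some $\alpha_i$ are increased to values at most $\bar\alpha$.

In parts 2–4 we suppose that all $\alpha_i>\alpha_0$.

**2) An enlarged matrix.** Put $x=XE$, $\zeta=[\zeta_1,\dots,\zeta_R]$, $w=[P_1\zeta_1,\dots,P_R\zeta_R]$, and $z=x+\zeta$. We regard $\lambda,\rho,v,v_K,\Delta(t)$ as diagonal $m\times m$ matrices that are constant on each cohort. Set

$$
\varepsilon=K^{-1}+\|v-v_K\|,\qquad r=(\rho+2\varepsilon)^{1/2},\qquad \tilde\Delta(t)=\frac{t^2}{A(t)}+r^2+v_KB(t).
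$$

Then $\varepsilon\to0$ as $K\to\infty$, and $\varepsilon I\preceq\tilde\Delta-\Delta\preceq2\varepsilon I$. Define

$$
\tilde X=\begin{bmatrix}X+\zeta E^T\\ rE^T\end{bmatrix},\qquad
\tilde Z=\frac2\pi\int_0^\infty\tilde X(t^2+\tilde X^T\tilde X)^{-1}dt .
$$

Thus $\tilde Z$ is the partial isometry in $\tilde X=\tilde Z|\tilde X|$. Its first $n$ rows form a contraction $Z$, which will be our certificate.

Let $X_0$ consist of the untreated columns. Put $\mathcal T_t=t^2(t^2+X_0X_0^T)^{-1}$ and $D(t)=t^2+r^2+z^T\mathcal T_tz$. Block inversion gives

$$
E^T(t^2+\tilde X^T\tilde X)^{-1}E=D(t)^{-1},\qquad
\tilde X(t^2+\tilde X^T\tilde X)^{-1}E=\begin{bmatrix}\mathcal T_tz\\ r\end{bmatrix}D(t)^{-1}. \tag{16}
$$

Since $X_0X_0^T=H^2-xx^T$, the Woodbury identity reads

$$
\mathcal T_t=T_t+T_tx\,(t^2-x^TT_tx)^{-1}x^TT_t .
$$

Together with (13) and $\|T_tx\|\le t/2$, it yields

$$
\mathcal T_tz\simeq \frac{T_tx}{A(t)}+T_t\zeta,\qquad D(t)\simeq\tilde\Delta(t). \tag{17}
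$$

Since $z^T\mathcal T_t^2z\preceq D(t)$, we also have the deterministic bounds

$$
\|D(t)^{-1}\|\le(t^2+\varepsilon)^{-1},\qquad \|\mathcal T_tzD(t)^{-1}\|\le\varepsilon^{-1/2}. \tag{18}
$$

By (16)–(18) and dominated convergence, the pseudo-inverse of $|\tilde X|$ satisfies

$$
E^T|\tilde X|^{+}E=\frac2\pi\int_0^\infty D(t)^{-1}dt\simeq\frac2\pi\int_0^\infty\tilde\Delta(t)^{-1}dt\prec\lambda^{-1}. \tag{19}
$$

The first equality uses $\operatorname{ran}E\subset\operatorname{ran}|\tilde X|$, which holds because $r$ is invertible. The strict inequality uses $\tilde\Delta\succeq\Delta+\varepsilon$ and $I_0\le1$. By the Schur complement criterion, with probability tending to one,

$$
\Theta:=|\tilde X|-E\lambda E^T\succeq0. \tag{20}
$$

**3) The treated columns of the certificate.** We claim that

$$
\tilde ZE\lambda=\begin{bmatrix}\zeta-w\\ r\end{bmatrix}+o(1). \tag{21}
$$

By (16) and (19), the lower block is $\simeq r\frac{2\lambda}\pi\int\tilde\Delta^{-1}dt$. As $K\to\infty$, its difference from $r$ tends on each cohort to $\sqrt\rho\,(I_0-1)$, which is zero by (11).

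The upper block is $\frac2\pi\int\mathcal T_tzD(t)^{-1}\lambda\,dt$. We split the integral into three ranges.

On $(0,1/K)$, (18) bounds the contribution by $\|\lambda\|K^{-1/2}$.

On $(K,\infty)$, the contribution is the upper block of $\tilde Z\,\frac2\pi\arctan(|\tilde X|/K)\,E\lambda$. Since $\frac2\pi\arctan y\le y/\sqrt{1+y^2}$, its squared norm is at most $\|\lambda\|^2\,\|I-K^2D(K)^{-1}\|$. This is $o(1)$ by (17), because $A(K)\to1$.

On $[1/K,K]$ we have $D(t)\preceq D(K)$. All the integrands are therefore uniformly bounded with probability tending to one, and (17) can be integrated. By (17) and (18), the matrix

$$
\mathcal T_tz\,(D^{-1}-\Delta^{-1})=\mathcal T_tzD^{-1}(\Delta-D)\Delta^{-1}
$$

has asymptotic norm at most $2\sqrt\varepsilon\,\|\Delta(t)^{-1}\|$. As $\|\Delta^{-1}\|$ is integrable by (11), replacing $D$ by $\Delta$ costs $o(1)$. For cohort $i$ we are left with

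$$
\frac{2\lambda}\pi\int_{1/K}^K\Big(\frac{T_tx_i}{A(t)}+T_t\zeta_i\Big)\frac{dt}{\Delta(t)}=g_K(H)x_i+f(H)\zeta_i+o(1).
$$

Now (14) proves (21).

**4) The duality gap.** The matrix $Y=X+wE^T$ is feasible. By (21),

$$
\begin{bmatrix}Y\\0\end{bmatrix}=\tilde Z\Theta+\mathcal E,\qquad \operatorname{rank}\mathcal E\le m,\qquad \|\mathcal E\|=o(1).
$$

Since $\Theta\succeq0$ and $\tilde Z^T\tilde Z\Theta=\Theta$, we have $\ell_1^*(\tilde Z\Theta)=\operatorname{tr}\Theta=\langle\tilde Z,\tilde Z\Theta\rangle$. Hence $\ell_1^*(Y)-\langle Z,Y\rangle\le2m\|\mathcal E\|$.

Equation (21) also gives $P_iZE_i=o(1)$. By (13) and (5), $\|Y-X\|$ and $\|Y-\hat X\|$ are bounded independently of $K$, with probability tending to one. Using $\ell_1^*(\hat X)\ge\langle Z,\hat X\rangle$, we obtain

$$
\ell_1^*(Y)-\ell_1^*(\hat X)\le2m\|\mathcal E\|+\sum_i\langle P_iZE_i,(Y-\hat X)E_i\rangle=m\cdot o(1).
$$

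Then (5) gives $\|\hat WE-w\|_F^2=m\cdot o(1)$. Both $\hat WE$ and $w$ have bounded operator norm, and (13) gives $Ew^TwE^T=\sum_i\xi^2(\alpha_i)Q_i+o(1)$. Letting $K\to\infty$ proves the first limit in (15). Taking traces gives the second.

**5) Cohorts with $\alpha_i\le\alpha_0$.** Increase the missing fraction of these cohorts to some $\alpha'\in(\alpha_0,\bar\alpha]$. Let $\hat X'$ solve the resulting problem, to which (15) now applies. Obtain $Y$ from $\hat X'$ by restoring the true columns of these cohorts.

Then $Y$ is feasible for (1) and $\|Y-X\|\le CL$. Also, $\|Y-\hat X'\|_F^2/m$ is asymptotically at most $\xi^2(\alpha')$. Since $\ell_1^*(\hat X')\le\ell_1^*(\hat X)$,

$$
\ell_1^*(Y)-\ell_1^*(\hat X)\le\sqrt m\,\|Y-\hat X'\|_F .
$$

By (5), $\|\hat X-\hat X'\|_F^2/m$ is asymptotically at most a fixed multiple of $\xi(\alpha')+\xi^2(\alpha')$. By Lemma 3.2(a), $\xi(\alpha')\to0$ as $\alpha'\downarrow\alpha_0$, and (15) follows. ∎

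For a block, the theorem also determines the distribution of the error.

**Corollary 1** (Gaussian errors and an observable variance). *In Theorem 3.4, let $R=1$. For deterministic weights $\Omega\in\mathcal W$ with $\|\Omega\|_F=1$,*

$$
\sqrt d\,\langle\Omega,\hat X-X_{sol}\rangle\Rightarrow N(0,\xi^2(\alpha)).
$$

*Let $\hat\xi$ be (7) computed from $d/n$ and the empirical spectra of $|X_0|$ and $|X_0^T|$. Then $\hat\xi\to\xi(\alpha)$ in probability. In particular, if $\alpha>\alpha_0$, the interval $\langle\Omega,\hat X\rangle\pm q\,\hat\xi/\sqrt d$ covers $\langle\Omega,X_{sol}\rangle$ with limiting probability $\mathbb P(|N(0,1)|\le q)$.*

*Proof.* View $\hat W$ as a $d\times m$ matrix. Uniqueness in (1) makes its law invariant under $O(d)\times O(m)$. It therefore has the law of $O\Lambda O'^T$, where $\Lambda$ holds its singular values, and $O$ and $O'$ are uniform $d\times m$ and $m\times m$ orthonormal frames, all independent. By (15),

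$$
\mathbb E\big[d\,\langle\Omega,O(\Lambda-\xi I)O'^T\rangle^2\mid\Lambda\big]=\|\Lambda-\xi I\|_F^2/m\to0
$$

in probability. So we may replace $\hat W$ by $\xi OO'^T$. The same replacement applies to a matrix with independent $N(0,\xi^2/d)$ entries, because $m/d\to0$. For that matrix the asserted law is exact.

By interlacing, deleting $o(n)$ columns leaves $\mu$ and $\nu$ unchanged. Consistency of $\hat\xi$ then follows from Lemma 3.2(a). ∎

### 3.3. Operating in the linear regime

Now let $p=n$, $R=1$, $m/n\to\gamma\in(0,1)$, and $\|X\|\le L$. We assume only that the normalized trace of every polynomial in $X,X^T,P,Q$ converges in probability to a constant. By asymptotic freeness [24, 25], this holds in model (2) and also in the model $U=V$ of [1].

Let $\mathsf x,\mathsf p,\mathsf q$ be the limiting operators and $(\mathcal M,\tau)$ the tracial von Neumann algebra they generate. Write $\|\mathsf w\|_2^2=\tau(\mathsf w^*\mathsf w)$. Let $\operatorname{clip}_a$ replace every singular value $s$ by $\min(s,a)$. Define $\mathsf w^{(k)}$ by starting from $0$ and applying $k$ times the map

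$$
\mathsf w\mapsto\operatorname{clip}_{3L}\big(\mathsf w-\mathsf p\,\operatorname{clip}_{\varepsilon}(\mathsf x+\mathsf w)\,\mathsf q\big),\qquad\varepsilon=3L/\sqrt k. \tag{22}
$$

**Theorem 3.5** (Exact **RMSE** for a block with two linear sides). *The function $\tau|\mathsf x+\mathsf w|$ has a unique minimizer $\hat{\mathsf w}$ in $\mathsf p\mathcal M\mathsf q$. In probability,*

$$
\boxed{\;n^{-1/2}\|\hat X-X_{sol}\|_F\to\Xi:=\|\hat{\mathsf w}\|_2,\qquad\big|\,\Xi-\|\mathsf w^{(k)}\|_2\big|\le12Lk^{-1/4}.\;} \tag{23}
$$

*In model (2), $\Xi=\Xi(\alpha,\gamma)$ depends only on $\mu,\alpha,\gamma$, and $\Xi^2(\alpha,\gamma)/\gamma\to\xi^2(\alpha)$ as $\gamma\to0$.*

*Proof.* Let $W^{(k)}$ be the result of (22) applied to $X,P,Q$. The function

$$
\Phi(Y)=\min_{Y'}\Big\{\ell_1^*(Y')+\frac{\|Y-Y'\|_F^2}{2\varepsilon}\Big\}
$$

is convex and satisfies $0\le\ell_1^*-\Phi\le n\varepsilon/2$. Its gradient $\varepsilon^{-1}\operatorname{clip}_\varepsilon$ is $\varepsilon^{-1}$-Lipschitz. So (22) is projected gradient descent for $\Phi(X+W)$, with step $\varepsilon$, on $\{W\in\mathcal W:\|W\|\le3L\}$. This set contains $\hat W$ by Theorem 3.1(a).

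After $k$ steps, the objective gap is at most the squared initial distance to a minimizer divided by $2\varepsilon k$ [22, Theorem 3.1]. Hence

$$
\ell_1^*(X+W^{(k)})-\ell_1^*(\hat X)\le\frac{n\varepsilon}2+\frac{9L^2n}{2\varepsilon k}=\frac{3Ln}{\sqrt k}.
$$

By (4), $n^{-1/2}\|W^{(k)}-\hat W\|_F\le12Lk^{-1/4}$ for every $n$.

On operator norm balls, clipping and absolute value are uniform limits of polynomials. Normalized traces of expressions in finitely many $W^{(k)}$ therefore converge to their counterparts in $\mathcal M$. It follows that $(\mathsf w^{(k)})$ is Cauchy in $\|\cdot\|_2$. Being bounded in operator norm, it has a limit $\hat{\mathsf w}\in\mathsf p\mathcal M\mathsf q$. This gives (23), and also $\ell_1^*(\hat X)/n\to\tau|\mathsf x+\hat{\mathsf w}|$.

By Kaplansky's density theorem, any $\mathsf w\in\mathsf p\mathcal M\mathsf q$ is a $\|\cdot\|_2$-limit of elements $\mathsf p\pi_j\mathsf q$ of norm at most $\|\mathsf w\|$, with $\pi_j$ polynomials in the generators. Apply (4) to $Y=X+\operatorname{clip}_{\|\mathsf w\|}(P\pi_jQ)$. Complex $Y$ are allowed, since their real representations are feasible for $X\oplus X$, whose completion is $\hat X\oplus\hat X$. Letting $n$ and then $j$ tend to infinity,

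$$
\|\mathsf w-\hat{\mathsf w}\|_2^2\le12(L+\|\mathsf w\|)\big(\tau|\mathsf x+\mathsf w|-\tau|\mathsf x+\hat{\mathsf w}|\big).
$$

So $\hat{\mathsf w}$ is the unique minimizer.

In model (2), freeness determines all the limiting traces from $\mu,\alpha,\gamma$. Given $\gamma_j\to0$, choose increasing $n_j$ so that, with $m=\lceil\gamma_jn_j\rceil$, the quantity $\|\hat W\|_F^2/m$ is within $1/j$ of $\Xi^2(\alpha,\gamma_j)/\gamma_j$ with probability at least $1/2$. Theorem 3.4 along this sequence proves the last assertion. ∎

### 3.4. A summarized interpretation of the results

By Theorem 3.4, $\xi^2(\alpha)$ is the total squared error of a treated unit that misses a fraction $\alpha$ of its periods. It does not depend on the adoption dates of the other cohorts, and it vanishes exactly when $\alpha\le\mu\{0\}\nu\{0\}$. We now evaluate it in two cases, beginning with the spectrum studied in [1].

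**Corollary 2** (Two-level spectrum). *Let $\mu=\nu=b\,\delta_{\sigma_\epsilon}+\beta\,\delta_\sigma$, where $b=1-\beta\in(0,1]$ and $\sigma_\epsilon>0$, and let $\sigma\to\infty$. If $\alpha>b^2$, then $\xi/\sigma$ has a positive limit. If $\alpha<b^2$, then*

$$
\frac{\xi^2}{\sigma_\epsilon^2}\to
\begin{cases}
\dfrac{4\alpha(1-\alpha)}{b^2(b^2-\alpha)},&\alpha\le b/2,\\[2ex]
\dfrac{1-\alpha}{\alpha(b^2-\alpha)}\Big(b+\dfrac{\beta\alpha^2}{(b-\alpha)^2}\Big),&\alpha\ge b/2 .
\end{cases} \tag{24}
$$

*Proof.* The number $\xi$ scales linearly with the spectrum. After division by $\sigma$, the spectrum tends to $b\delta_0+\beta\delta_1$, so the first claim follows from Lemma 3.2(a).

For the second, take $\sigma_\epsilon=1$. Then $A=B\to bt^2/(1+t^2)$. The proofs of Lemma 3.2(a) and (b) apply to this limit, because $A(\infty)B(\infty)=b^2>\alpha$. Put $y=\sqrt{1+b\rho}$. The argument of the logarithm in (6) becomes

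$$
\frac{t^4+(1+y^2+b^2v)t^2+y^2}{(1+t^2)^2}.
$$

Factor the numerator and use $\frac1\pi\int_0^\infty\log\frac{t^2+q^2}{t^2+1}\,dt=q-1$. This gives $G+\lambda=J-2$, where $J^2=b^2v+(1+y)^2$. Differentiating in $\rho$ and $v$,

$$
I_0=\frac{\lambda b(1+y)}{yJ},\qquad I_1=\frac{\lambda b^2}{\alpha J}.
$$

By (11), $y=\max(1,\alpha/(b-\alpha))$ and $b^4(\rho+\alpha v)=\alpha^2J^2$. Solving for $v$ gives (24). ∎

For small blocks, the spectrum matters only through the harmonic mean $\mathfrak h$ defined by

$$
\frac1{\mathfrak h}=\iint\frac{d\mu(s)\,d\nu(s')}{s+s'}=\frac2\pi\int_0^\infty\frac{A(t)B(t)}{t^2}\,dt .
$$

**Corollary 3** (Harmonic mean law).

*(a) If $\mu\{0\}=0$ and $\mathfrak h>0$, then $\xi(\alpha)/\sqrt\alpha\to\mathfrak h$ as $\alpha\to0$.*

*(b) In model (2), let $p=n$ and let all singular values lie in $[s_0,L]$, with $s_0>0$. For small $\alpha+\gamma$,*

$$
\Big|\frac{\Xi(\alpha,\gamma)}{\sqrt{\alpha\gamma}}-\mathfrak h\Big|\le C(s_0,L)\sqrt{\alpha+\gamma}.
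$$

*Proof.* See Appendix D. ∎

The **RMSE** per missing entry is thus approximately $\mathfrak h/\sqrt n$, and it is most sensitive to the *smallest* singular values. This quantifies the distinction drawn in [1] between noisy and approximately low rank data.

To see this, take a square matrix with $o(n)$ dominant factors. A flat tail at level $1$ has $\mathfrak h=2$. Gaussian noise of the same energy has $A(t)/t=(\sqrt{t^2+4}-t)/2$, and the substitution $t=1/u-u$ gives $\mathfrak h=3\pi/8$. The two errors differ by the factor $16/(3\pi)\approx1.70$.

## 4. Numerical results

We ran no new simulations. The first check is a case that can be solved by hand, and the second uses the simulations published in [1].

***1) An orthogonal matrix:*** Let $X$ be orthogonal with one treated column $x$. Replacing $x$ by $x+w$ gives nuclear norm $n-2+\max(\|2x+w\|,\|w\|)$. Put $a=\|Px\|^2$. The minimizer is $w=-2Px$ if $a\le1/2$, and $w=-Px/a$ otherwise. Since $a\to\alpha$, the squared error tends to $\min(4\alpha,1/\alpha)$. This agrees with both branches of (24) at $\beta=0$.

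***2) Asymmetric case:*** Table 1 of [1] reports simulations with independent bases, $n=40$, a $4\times4$ block, and $\sigma/\sigma_\epsilon=50$. In the normalization used there, (24) predicts $2\sqrt{(1-\alpha)/(b^3(b^2-\alpha))}$ with $\alpha=0.1$.

| $\beta$ | 0.05 | 0.10 | 0.15 | 0.20 |
|---|---|---|---|---|
| Formula of [1] ($U=V$) | 3.446 | 3.755 | 4.161 | 4.617 |
| Formula (24) | 2.29 | 2.64 | 3.07 | 3.61 |
| Simulated in [1] (independent $U,V$) | 2.33 | 2.66 | 3.18 | 3.73 |

The prediction is within 4% of every simulated value, although the matrix is small and a tenth of its units are treated.

## 5. Conclusion

We determined the typical error of $\ell_1^*$ completion for independent Haar bases. With few treated units, the error is the explicit quantity (7) for every spectrum, and for a block it yields asymptotically exact intervals for counterfactual averages. With a linear number of treated units and a bounded spectrum, it is the computable quantity (23). Whether (23) has a scalar description remains open, as does the analogue of (6) for the penalized estimator of [4].

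## Appendix A. Proof of Theorem 3.1

**1) Approximate polar factors.** Let $Y=\sum_js_ju_jv_j^T$ be a singular value decomposition and let $\|Z\|\le1$. Define the *gap* of $(Y,Z)$ by

$$
g=\ell_1^*(Y)-\langle Z,Y\rangle=\sum_js_j(1-u_j^TZv_j).
$$

Both $\|Zv_j-u_j\|^2$ and $\|Z^Tu_j-v_j\|^2$ are at most $2(1-u_j^TZv_j)$. Therefore

$$
\big\|Y-Z|Y|\big\|_F^2\le2\|Y\|g,\qquad\big\|Z^TY-|Y|\big\|_F^2\le2\|Y\|g. \tag{25}
$$

Fix any minimizer $\hat X$. By the subgradient optimality condition, there is a contraction $Z\perp\mathcal W$ such that $(\hat X,Z)$ has gap zero. Then $Z^T\hat X=|\hat X|$. Also $Zv=u$ and $Z^Tu=v$ for every singular pair of $\hat X$ with positive singular value. For feasible $Y$, the gap of $(Y,Z)$ is $\delta$.

**2) The role of the mask.** Let $D\in\mathcal W$ and $N=Z^TD$. Since $P_iZQ_i=0$ and the $P_i$ are nested,

$$
N=NQ,\qquad Q_iNQ_j=0\ \text{ if }d_i\ge d_j,\qquad\text{and hence}\quad\operatorname{tr}N^2=0. \tag{26}
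$$

**3) A compressed inequality.** Take $D=Y-\hat X$. For $0<L'\le\infty$, let $\Pi',\Pi$ be the spectral projectors of $|\hat X^T|,|\hat X|$ on $[0,L']$. For any matrix $F$ write $F_\circ=\Pi'F\Pi$.

We have $Z=Z_\circ+Z'$, where $Z'=\sum uv^T$ runs over the singular pairs of $\hat X$ above $L'$. Adding $Z'$ to the polar factor of $Y_\circ$ gives a contraction, so $\ell_1^*(Y)\ge\ell_1^*(Y_\circ)+\langle Z',Y\rangle$. Hence $(Y_\circ,Z_\circ)$ has gap at most $\delta$, while $(\hat X_\circ,Z_\circ)$ has gap zero.

Put $S=|Y_\circ|-|\hat X_\circ|$. By (25),

$$
D_\circ=Z_\circ S+\mathcal E_1,\qquad\Pi N\Pi=Z_\circ^TD_\circ=S+\mathcal E_2,\qquad\|\mathcal E_j\|_F^2\le2\|Y_\circ\|\delta .
$$

Every square matrix satisfies $\operatorname{tr}F^2=\|\operatorname{sym}F\|_F^2-\|\operatorname{skew}F\|_F^2$. Since $S$ is symmetric, this gives

$$
\|S\|_F\le\|\operatorname{sym}\mathcal E_2\|_F+\|\operatorname{skew}\mathcal E_2\|_F+|\operatorname{tr}(N\Pi)^2|^{1/2}.
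$$

Consequently,

$$
\|D_\circ\|_F\le(1+\sqrt2)\sqrt{2\|Y_\circ\|\delta}+|\operatorname{tr}(N\Pi)^2|^{1/2}. \tag{27}
$$

**4) Proof of (a).** For $L'=\infty$, the last term in (27) vanishes by (26). Since $2(1+\sqrt2)^2<12$, we obtain (4), and with it uniqueness.

If $R=1$, (26) shows that $|\hat X|=Z^TX+Z^T\hat W$ has the same two diagonal blocks, relative to $Q$ and $I-Q$, as $Z^TX$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. So $\|\hat X\|\le2\|X\|$.

**5) The first bound in (b).** Put $\omega=\|\hat W\|$. For a unit vector $v\in\operatorname{ran}Q_i$, (26) gives $v^TZ^T\hat Wv=0$. Since $\|v-\Pi_0v\|\le\kappa$,

$$
(\Pi_0v)^T|\hat X|(\Pi_0v)=(\Pi_0v)^TZ^T(X+\hat W)\Pi_0v\le L+2\kappa\omega .
$$

Thus $\||\hat X|^{1/2}\Pi_0Q\|^2\le R(L+2\kappa\omega)$. Also $\|\Pi_0'|\hat X^T|^{1/2}\|^2\le\|\Pi_0'\hat X\|\le L+\omega$. Now use $\hat X=|\hat X^T|^{1/2}Z|\hat X|^{1/2}$ for an upper bound, and $\hat W=P\hat WQ$ for a lower bound:

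$$
\sqrt{1-\theta^2}\,(1-\kappa^2)\,\omega\le\|\Pi_0'\hat W\Pi_0Q\|\le L+\sqrt{R(L+\omega)(L+2\kappa\omega)} .
$$

If $\kappa$ is small enough that $\sqrt{2R\kappa}<\sqrt{1-\theta^2}(1-\kappa^2)$, this forces $\omega\le C_0L$, with $C_0=C_0(\theta,R,\kappa)$.

**6) The second bound in (b).** Take $L'=(1+C_0)L/\kappa$. Then $\|(I-\Pi)\Pi_0\|\le\|\hat X\Pi_0\|/L'\le\kappa$, and likewise $\|(I-\Pi')\Pi_0'\|\le\kappa$. Hence $\|(I-\Pi)Q\|\le2\kappa$ and $\|(I-\Pi')P\|\le\theta+\kappa$. For small $\kappa$ this yields

$$
\|D_\circ\|_F^2\ge\big(1-(\theta+\kappa)^2\big)(1-4\kappa^2)\|D\|_F^2 .
$$

Moreover $\|N-N\Pi\|_F\le2\kappa\|D\|_F$, so (26) gives $|\operatorname{tr}(N\Pi)^2|\le4\kappa\|D\|_F^2$. If $\kappa$ was chosen small enough in terms of $\theta$, the last term of (27) can be absorbed into the left side. Finally, $\|Y_\circ\|\le L'+\omega+\|Y-X\|$, which proves (5). ∎

## Appendix B. Proof of Lemma 3.2

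**(a)** Put $k_c=A(1-c+cB/\alpha)$. This function is positive, strictly increasing in $t$, and at most $1/\alpha$. So $G$ is finite and continuous. For $\lambda>0$ it is strictly concave in $c$, since $B$ is not constant. The substitution $t=\lambda u$ gives

$$
\partial_\lambda G=\frac2\pi\int_0^\infty\frac{k_c(\lambda u)}{u^2+k_c(\lambda u)}\,du-1 .
$$

This increases strictly from $\sqrt{k_c(0+)}-1$ to $\sqrt{k_c(\infty)}-1$. Hence $\psi(\lambda)=\max_cG(\lambda,c)$ is strictly convex, with $\psi(0)=0$. It tends to infinity because $k_1(\infty)>1$, and so it has a unique minimizer.

If $\alpha\le\alpha_0$, then $k_1(0+)\ge1$. So $G(\lambda,1)>0$ for $\lambda>0$, and $\lambda_*=0$.

If $\alpha>\alpha_0$, every $k_c$ is bounded by $\max(k_0,k_1)$, whose limit at $0$ is below $1$. So $\psi<0$ just to the right of $0$, and $\lambda_*>0$. The maximizer $c_*$ is unique by strict concavity, and Danskin's theorem gives $\partial_\lambda G(\lambda_*,c_*)=0$. Since $k_0<1$, we have $\partial_\lambda G(\cdot,0)<0$, and thus $c_*>0$.

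Weak convergence of $\mu,\nu$ gives pointwise convergence of $A,B$. Together with convergence of $\alpha$, this gives locally uniform convergence of $G$, by dominated convergence. Convexity and uniqueness then give convergence of $\lambda_*$, and also of $c_*$ when the limit of $\lambda_*$ is positive. In either case $\xi$ converges.

**(b)** The argument of the logarithm in (6) equals $A\Delta/t^2$. If $c_*<1$, then

$$
0=\partial_\lambda G=(1-c)I_0+cI_1-1,\qquad0=\partial_cG=\tfrac\lambda2(I_1-I_0),
$$

so $I_0=I_1=1$.

If $c_*=1$, then $\rho=0$, and $\partial_\lambda G=0$ reads $I_1=1$. By monotone convergence of the difference quotients, the left derivative in $c$ is $\frac\lambda2(I_1-I_0)$. It is nonnegative, so $I_0\le1$.

**(c)** The function $f$ is continuous, $0<f\le I_0\le1$, and $f(s)<1$ for $s>0$. Also $\int f\,d\nu=\alpha I_1=\alpha$. Since $\nu\ne\delta_0$, we get $\chi=\int f(1-f)\,d\nu>0$.

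For $t\ne u$, the elementary identities

$$
s^2T_tT_u=t^2u^2\,\frac{T_t-T_u}{t^2-u^2},\qquad T_tT_u=\frac{t^2T_u-u^2T_t}{t^2-u^2}
$$

imply

$$
\frac{t^2\Delta(u)-u^2\Delta(t)}{t^2-u^2}=\frac{\int s^2T_tT_u\,d\mu}{A(t)A(u)}+\rho+v\int T_tT_u\,d\nu . \tag{28}
$$

The function $\varphi(t)=t^2/\Delta(t)$ is increasing, because $1/A$ and $B/t^2$ decrease. It satisfies $\varphi(\infty)=1$, and $\varphi(0+)=0$ because $I_0<\infty$. Substituting $u=yt$ and using Frullani's integral,

$$
\int_0^\infty\!\!\int_0^\infty\frac{\varphi(t)-\varphi(u)}{t^2-u^2}\,dt\,du=\int_0^\infty\frac{-\log y}{1-y^2}\,dy=\frac{\pi^2}4 .
$$

Multiply (28) by $4\lambda^2/(\pi^2\Delta(t)\Delta(u))$ and integrate. All terms are nonnegative, so Tonelli's theorem gives

$$
\lambda^2=\lim_Ka_K+\rho I_0^2+v\int f^2d\nu .
$$

Since $\rho I_0^2=\rho$ and $\lambda^2-\rho=\alpha v$, this is (12). ∎

## Appendix C. Proof of Lemma 3.3

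### C.1. Two facts about Haar matrices

**(F1)** Let $O$ and $O'$ be independent uniform orthonormal frames of sizes $q\times k$ and $q\times k'$, and let $\Psi$ be deterministic with $\|\Psi\|\le1$. There is an absolute constant $C_1$ such that, for $u>0$ and with probability at least $1-4e^{-u}$,

$$
\Big\|O^T\Psi O-\frac{\operatorname{tr}\Psi}qI\Big\|\le C_1\sqrt{\frac{k+u}q},\qquad\|O^T\Psi O'\|\le C_1\sqrt{\frac{k+k'+u}q}.
$$

Indeed, tested against fixed unit vectors, each matrix gives a centered $2$-Lipschitz function of the frames. Such functions have tails at most $2e^{-c_1qs^2}$ at level $s$, with $c_1>0$ absolute [23, Chapter 5]. A union bound over $1/4$-nets gives the claim.

**(F2)** (Asymptotic freeness [24, 25].) Call a bounded continuous function $\phi$ *centered* if $\int\phi\,d\nu=0$. Consider a nonempty product whose factors alternate between $P_i-\alpha_iI$ and centered functions of $H$. Its normalized trace tends to zero in probability.

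### C.2. Spectral considerations

Let $\Gamma,\Gamma'$ be polynomials in the $P_j$ and in bounded continuous functions of $H$. Let $g,g'$ be continuous, with $sg(s)$ and $sg'(s)$ bounded. Then $\Gamma g(H)U\Sigma$ is uniformly bounded and independent of $V$. Since $x_i=U\Sigma V^TE_i$ and $m=o(p)$, (F1) with $O=V^TE$ gives

$$
\big(\Gamma g(H)x_i\big)^T\big(\Gamma'g'(H)x_j\big)\simeq
\begin{cases}p^{-1}\operatorname{tr}\big(\Gamma^T\Gamma'\,g'(H)H^2g(H)\big)\,I,&i=j,\\0,&i\ne j.\end{cases} \tag{29}
$$

The matrices constructed below have this form, so all products between different cohorts are $\simeq0$. When $\Gamma=\Gamma'=I$, the scalar in (29) tends to $\int s^2gg'\,d\mu$. The choice $g=g'=\sqrt{T_t}$ proves the first relation in (13).

Fix a cohort and drop its index. Set

$$
S=\frac{\alpha I-P}{\alpha(1-\alpha)},\qquad\text{so that}\qquad S^{-1}=(1-\alpha)I-P,\qquad S^2=\frac{I+(2\alpha-1)S}{\alpha(1-\alpha)}.
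$$

Call a word $\phi_0(H)S\phi_1(H)S\cdots S\phi_\ell(H)$ with $\ell\ge1$ *reduced* if $\phi_1,\dots,\phi_{\ell-1}$ are centered. If $\Gamma^T\Gamma'$ is reduced, then (29) is $\simeq0$. To see this, merge the outer functions under the trace, split the result into a constant and a centered function, and apply (F2) to both terms.

Now define

$$
u_0=g_K(H)x,\qquad y_k=Su_k,\qquad u_{k+1}=(f(H)-\alpha I)y_k,\qquad\zeta=\sum_{k=0}^{K-1}y_k .
$$

The function $sg_K(s)$ is bounded, and $f-\alpha$ is centered. The rule for reduced words gives $(g(H)x)^Ty_k\simeq0$ for every $g$ as above. In particular, $x^TT_t\zeta\simeq0$, $u_0^T\zeta\simeq0$, and $u_0^Tu_k\simeq0$ for $k\ge1$.

Next consider $y_j^T\phi(H)y_k=u_j^TS\phi(H)Su_k$. Split $\phi$ into its mean and its centered part, and use the formula for $S^2$. All the resulting words but one are reduced, which leaves

$$
y_j^T\phi(H)y_k\simeq\frac{\int\phi\,d\nu}{\alpha(1-\alpha)}\,u_j^Tu_k . \tag{30}
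$$

With $\phi=(f-\alpha)^2$, this reads $u_{j+1}^Tu_{k+1}\simeq\vartheta\,u_j^Tu_k$, where

$$
\vartheta=1-\frac{\chi}{\alpha(1-\alpha)}\in[0,1).
$$

By induction, $u_j^Tu_k\simeq\delta_{jk}\vartheta^ka_KI$. Summing (30),

$$
\zeta^T\phi(H)\zeta\simeq v_K\Big(\int\phi\,d\nu\Big)I,\qquad v_K=\frac{(1-\vartheta^K)a_K}{\chi}.
$$

By (12), $v_K\uparrow v$. This proves the third and fourth relations in (13).

Finally, $S^{-1}\zeta=\sum_{k<K}u_k=u_0+(f(H)-\alpha I)\zeta-u_K$, that is,

$$
(I-P)\zeta=u_0+f(H)\zeta-u_K .
$$

Since $u_K^Tu_K\simeq\vartheta^Ka_KI$, this proves (14). By (30), $\zeta^Tu_K\simeq0$. Multiplying the last display by $\zeta^T$ therefore gives $\zeta^T(I-P)\zeta\simeq\alpha v_KI$, and the last relation in (13) follows. ∎

## Appendix D. Proof of Corollary 3

**(a)** Put $y=\lambda_*/\sqrt\alpha$. The inequality $G(\lambda_*,1)\le\psi(\lambda_*)\le0$ reads

$$
\frac1\pi\int_0^\infty\log\Big(1+\frac{A(yu)B(yu)}{u^2}\Big)du\le\sqrt\alpha .
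$$

The left side is positive and increasing in $y>0$, so $y\to0$ as $\alpha\to0$. Hence $\rho,v\to0$, and $A\Delta$ tends pointwise to its lower bound $t^2$. By dominated convergence, $I_1=1$ gives $\alpha/\lambda_*\to1/\mathfrak h$.

Let $g_\infty=\lim_Kg_K$. In the same way, $sg_\infty(s)/\lambda_*\to1$ for each $s>0$. By (12),

$$
c_*\lambda_*^2=\alpha v\ge v\chi=\int s^2g_\infty^2\,d\mu,
$$

so Fatou's lemma gives $c_*\to1$. Substituting into (7) proves the claim.

**(b)** Constants below depend only on $s_0$ and $L$. Put $\epsilon=\sqrt{\alpha+\gamma}$ and $W=-\mathfrak h\,PUV^TQ$. By freeness, $\|W\|_F^2/n\to\mathfrak h^2\alpha\gamma$. Define

$$
\mathcal X=\begin{bmatrix}0&X\\X^T&0\end{bmatrix},\qquad\mathcal D=\begin{bmatrix}0&W\\W^T&0\end{bmatrix},\qquad\mathcal P=P\oplus Q,\qquad\mathcal G_t=\mathcal P(\mathcal X-it)^{-1}\mathcal P .
$$

Then $\|\mathcal G_t\|\le e_t:=(t^2+s_0^2)^{-1/2}$. Apply (F1) to the four blocks of $\mathcal G_t$ and to $W$, take expectations, and use Markov's inequality. For large $n$, with probability at least $1/2$,

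$$
\|W\|\le C\epsilon,\qquad\int_0^\infty e_t\,\Big\|\mathcal G_t-\frac{iA(t)}t\mathcal P\Big\|\,dt\le C\epsilon .
$$

Work on this event, with $C\epsilon\le s_0/2$. The resolvent identity gives

$$
\big\|\mathcal P(\mathcal X+\mathcal D-it)^{-1}\mathcal P-\mathcal G_t+\mathcal G_t\mathcal D\mathcal G_t\big\|_F\le2e_t^3\|\mathcal D\|\,\|\mathcal D\|_F .
$$

Integrate, using $\operatorname{sgn}\mathcal Y=\frac2\pi\int_0^\infty\operatorname{Re}(\mathcal Y-it)^{-1}dt$, to obtain

$$
\big\|\mathcal P\operatorname{sgn}(\mathcal X+\mathcal D)\mathcal P-\mathcal P\operatorname{sgn}(\mathcal X)\mathcal P-\mathcal D/\mathfrak h\big\|_F\le C\epsilon\|W\|_F .
$$

The last two terms on the left cancel by the choice of $W$. So the polar factor $Z$ of $Y=X+W$ satisfies $\|PZQ\|_F\le C\epsilon\|W\|_F$. Since

$$
\ell_1^*(Y)-\ell_1^*(\hat X)\le\langle Z,Y-\hat X\rangle\le\|PZQ\|_F\|Y-\hat X\|_F,
$$

inequality (4) gives $\|W-\hat W\|_F\le C\epsilon\|W\|_F$. Both $n^{-1/2}\|W\|_F$ and $n^{-1/2}\|\hat W\|_F$ have deterministic limits, so a bound that holds with probability at least $1/2$ passes to those limits. ∎
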